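# The Price of Projection in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression by projection estimates a direction for the coefficient vector and then fixes its length by projecting the response. We ask how much accuracy the second step gives away when the direction is chosen as well as possible. In the Gaussian linear model we show that, for every design and every parameter set, projection at most doubles the minimax prediction risk, up to lower order terms. The factor two is sharp. For star-shaped sets we give an asymptotically exact formula for the risk of the best projection. For $k$-sparse regression on $p$ predictors with $p/k\to\infty$, the worst case of this risk over designs is $2\sigma^2k\log_2(p/k)$ to first order, which is the familiar expression with a binary logarithm in place of the natural one. On Gaussian designs there is a sharp threshold at $n=2k\log_2(p/k)$. Below it, no projection has a smaller first-order maximum risk than interpolation. At the threshold, an unrestricted estimator halves that risk.

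**Some Key Words:** Admissibility; Least squares refitting; Minimax risk; Regression by projection; Sparse regression.

**Short title:** The Price of Projection

## 1 Introduction

Penalized estimators such as the LASSO (Tibshirani, 1996) shrink the fitted values, and a second step is often used to undo the shrinkage. Zou and Hastie (2005) rescale by a constant, and Belloni and Chernozhukov (2013) refit the selected variables. Qi, Luo, Carroll and Zhao (2014) made the separation of direction from length into a framework, *regression by projection*. Their sparse method takes the direction $\tilde\alpha$ that solves

$$\max_\alpha\ y^TX\alpha\quad\text{subject to}\quad \|X\alpha\|_2^2+\tau\{(1-\lambda)\|\alpha\|_2^2+\lambda\|\alpha\|_1^2\}\le1, \tag{1.1}$$

with $(\tau,\lambda)$ chosen by cross-validation. The final fit is the orthogonal projection of $y$ on the line through $X\tilde\alpha$.

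One can improve on (1.1) by changing the penalty or the tuning while keeping the last step. This raises a question about the framework itself. *If the direction may be any function of the data, what is lost by letting projection determine the length?* The answer also bears on best subset selection, refitted LASSO, principal components regression and partial least squares, since each of their fits is the projection of $y$ on its own direction.

In this paper we answer the question for minimax prediction risk at the design points. Let $R$ be the minimax risk and $R_P$ the minimax risk of regression by projection, in units of $\sigma^2$. We prove that $\sqrt{R_P}\le\sqrt{2R}+1$ for every parameter set. For star-shaped sets, which include all sparsity classes and all convex sets containing the origin, we determine $R_P$ to first order, uniformly in the set and the dimension. We then evaluate it for sparse regression.

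The closest earlier work is by Donoho, Liu and MacGibbon (1990). They showed that projection on a *fixed* coordinate subspace is within a factor 4.44 of minimax over orthosymmetric, quadratically convex sets, and that fixed projections can lose an unbounded factor without quadratic convexity. Data-dependent projections attain optimal rates in sparse problems (Birgé and Massart, 2001; Raskutti, Wainwright and Yu, 2011), but those bounds do not identify the best constant. Peng and Yang (2022) compare selection with averaging for nested models. The lower bounds of Zhang, Wainwright and Jordan (2017) and Bellec (2018) concern penalized estimators without a projection step. To our knowledge, the minimax risk over all data-dependent projections has not been determined before.

Section 2 describes the class of estimators, Section 3 gives the general minimax results, and Section 4 treats sparse regression. Section 5 discusses their scope. All proofs are in the supplementary materials that follow it.

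## 2 Projection estimators

### 2.1 The class of estimators

Consider the linear model with a fixed $n\times p$ design $X$ of rank $d\ge1$ and independent Gaussian errors of known variance, which we take to be one. The loss is $\|X\hat\beta-X\beta\|^2$, where $\|\cdot\|$ is the Euclidean norm. The part of the response orthogonal to the columns of $X$ is independent noise. We therefore identify the column space with $\mathbb R^d$, let $y$ denote the ordinary least squares fit, and write

$$y=\mu+z,\qquad z\sim\mathrm{Normal}(0,I_d),\qquad \mu=X\beta .$$

Estimators may be randomized, which covers cross-validation with random splits.

We call $\hat\mu$ a *projection estimator* if $\hat\mu=(u^Ty)u$, where $u$ is a data-dependent unit vector or zero. This is equivalent to $\hat\mu^T(y-\hat\mu)=0$, and hence to

$$\hat\mu\in\mathbb S_y=\{x:\|x-y/2\|=\|y\|/2\}. \tag{2.1}$$

For a nonempty $\Theta\subset\mathbb R^d$, define

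$$R(\Theta)=\inf_{\hat\mu}\sup_{\mu\in\Theta}E\|\hat\mu-\mu\|^2,$$

and define $R_P(\Theta)$ by restricting the infimum to projection estimators.

### 2.2 Connection between projection and shrinkage

The centre of the sphere (2.1) is half the least squares fit. The effect of shrinking towards it depends on a projection estimator only through its risk.

**Theorem 2.1.** *For every projection estimator $\hat\mu$, every $\mu$ and every constant $a$,*

$$E\|(1-a)\hat\mu+ay/2-\mu\|^2=(1-a)\,E\|\hat\mu-\mu\|^2+a^2(\|\mu\|^2+d)/4. \tag{2.2}$$

*This requires only $Ez=0$ and $E\|z\|^2=d$.*

If $\hat\mu$ has risk $r$ at $\mu$, the best $a$ reduces the risk to $r-r^2/(\|\mu\|^2+d)$. That value of $a$ depends on $\mu$. The next result shows that, apart from trivial cases, a uniform improvement also exists.

**Theorem 2.2.** *A projection estimator is admissible on $\mathbb R^d$ if and only if it equals, almost surely, the least squares fit on a fixed subspace of dimension at most two.*

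Sclove, Morris and Radhakrishnan (1972) proved inadmissibility for preliminary test estimators. Theorem 2.2 shows that letting the direction vary smoothly with the data does not avoid it.

## 3 The minimax risk of regression by projection

### 3.1 A bound for every parameter set

**Theorem 3.1.** *For every $d$ and every nonempty $\Theta\subset\mathbb R^d$,*

$$\sqrt{R_P(\Theta)}\le\sqrt{2R(\Theta)}+1 .$$

*Neither the factor 2 nor the additive constant 1 can be reduced.*

Projecting along the direction of a good estimator does not achieve this bound. On a small ball in high dimension, a small multiple of $y$ has small risk, but projection restores $y$ and the risk becomes $d$. The proof instead moves the posterior mean to the nearest point of $\mathbb S_y$. The factor two is related to the known fact that a posterior draw has twice the risk of the posterior mean (see, for example, Blau and Michaeli, 2018).

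### 3.2 An asymptotically exact formula

For $0\le r\le t/4$, let

$$\Psi(r,t)=\frac{2r}{1+\sqrt{1-4r/t}}$$

be the smaller root $x$ of $x-x^2/t=r$. It increases in $r$, decreases in $t$, and lies in $[r,2r]$.

A set $\Theta$ is *star-shaped* if $c\mu\in\Theta$ whenever $\mu\in\Theta$ and $0\le c\le1$. Put $\Theta_s=\{\mu\in\Theta:\|\mu\|\le s\}$. The estimator $y/2$ shows that $R(\Theta_s)\le(s^2+d)/4$, so we may define

$$F(\Theta)=\sup_{s\ge0}\Psi\{R(\Theta_s),\,s^2+d\}.$$

**Theorem 3.2.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that for every $d$ and every nonempty star-shaped $\Theta\subset\mathbb R^d$,*

$$F(\Theta)\le R_P(\Theta)\le(1+\delta)F(\Theta)+C_\delta. \tag{3.1}$$

*Moreover, with $R=R(\Theta)$ and the convention $R/0=\infty$,*

$$F(\Theta)\le\min\Big\{\frac{R}{1-R/d},\ d\Big\}. \tag{3.2}$$

Thus $R_P/F\to1$ along any sequence of star-shaped problems with $R\to\infty$. The lower bound comes from (2.2), and the upper bound says that (2.2) accounts for the whole first-order loss. By (3.2), projection has no first-order cost when $1\ll R\ll d$. The full factor two can occur only when $R$ is close to $d/2$.

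## 4 Sparse regression

### 4.1 Motivation

Let $\Theta(X,k)$ be the set of vectors $X\beta$ for which $\beta$ has at most $k$ nonzero entries, and put $L=\log\binom pk$. Throughout this section $p/k\to\infty$, so that $L\sim k\log(p/k)$.

The minimax risk is $(2+o(1))L$ for orthogonal designs (Donoho and Johnstone, 1994). The same constant appears for Gaussian designs when $n$ is much larger than $k\log p$ (Su and Candès, 2016). Theorem 3.2 indicates that the cost of projection should be sought where the rank of the design is comparable to $L$.

### 4.2 The exact risk and the threshold

**Theorem 4.1.** *(a) Uniformly over all designs $X$, with $d$ the rank of $X$,*

$$R\{\Theta(X,k)\}\le d(1-e^{-2L/d})+o(L),\qquad R_P\{\Theta(X,k)\}\le d\min(e^{2L/d}-1,\,1)+o(L).$$

*(b) If $X$ has independent standard normal entries and $L/n\to\rho\in(0,\infty)$, then, in probability,*

$$\frac{R\{\Theta(X,k)\}}{n}\to1-e^{-2\rho},\qquad \frac{R_P\{\Theta(X,k)\}}{n}\to\min(e^{2\rho}-1,\,1).$$

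**Corollary 4.1.** *Uniformly in $n$,*

$$\sup_{X\in\mathbb R^{n\times p}}R_P\{\Theta(X,k)\}=\min\Big\{n,\ 2\log_2\binom pk\Big\}+o(L).$$

The sharp constant for sparse regression by projection is therefore $2/\log2\approx2.885$.

Interpolation has risk $n$. By part (b), a projection estimator can improve on this by a fixed fraction if and only if $\rho<(\log 2)/2$. The lower bound applies to the method of Qi et al. under any tuning rule, and to least squares refitting after any selection procedure. Table 1 gives some values.

Table 1: The limits in Theorem 4.1(b).

| $n/\log_2\binom pk$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $R/n$ | 0.750 | 0.500 | 0.293 | 0.159 |
| $R_P/n$ | 1 | 1 | 0.414 | 0.189 |
| $R_P/R$ | 1.33 | 2 | 1.41 | 1.19 |

### 4.3 An explicit rule for Gaussian designs

Above the threshold sample size, a version of the extended BIC (Chen and Chen, 2008) followed by refitting reaches the limit for projections, in probability. Let $P_S$ project on the columns indexed by $S$, and put $\mathrm{RSS}(S)=\|y-P_Sy\|^2$.

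**Theorem 4.2.** *In the setting of Theorem 4.1(b), fix $\epsilon>0$ and let $\hat S$ minimize*

$$n\log\mathrm{RSS}(S)+2(1+\epsilon)|S|\log(p/k)$$

*over $|S|\le k$. For every deterministic sequence of $k$-sparse vectors $\beta$,*

$$n^{-1}\|P_{\hat S}y-X\beta\|^2\le e^{2(1+\epsilon)\rho}-1+o_P(1),$$

*where the probability refers to both the design and the noise.*

## 5 Discussion

Letting projection fix the length preserves every diverging minimax rate, but it can double the risk. In the sparse problem the loss arises from signals whose energy is at most that of the noise. It is therefore compatible with the gains that Qi et al. report for strong signals.

Our results concern prediction at the design points. The rank enters because the direction must have the form $X\alpha$. The lower bounds remain valid when the variance is unknown. The general upper bounds use a known variance and the minimax theorem, so they give no efficient algorithm, and we do not claim that the directions (1.1) attain them.

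## Supplementary Materials

### A.1 Proof of Theorem 2.1

For any vectors,

$$\|(1-a)\hat\mu+ay/2-\mu\|^2=(1-a)\|\hat\mu-\mu\|^2+a\|y/2-\mu\|^2-a(1-a)\|\hat\mu-y/2\|^2 .$$

Here $\|y/2-\mu\|^2=\|z-\mu\|^2/4$, and (2.1) gives $\|\hat\mu-y/2\|^2=\|z+\mu\|^2/4$. Both have expectation $(\|\mu\|^2+d)/4$. ∎

### A.2 Proof of Theorem 2.2

A projection estimator has finite risk, because $\|\hat\mu\|\le\|y\|$. If it is admissible, strict convexity of the loss makes it nonrandomized. Admissible estimators of a normal mean are generalized Bayes (Brown, 1971). Hence $\hat\mu=\nabla\Lambda(y)$ almost everywhere, where $\Lambda(y)=\log\int e^{\theta^Ty}\nu(d\theta)$ is finite on $\mathbb R^d$ and $\nu$ may be taken to be a probability measure. The function $\Lambda$ is real analytic, so

$$\|\nabla\Lambda(y)\|^2=y^T\nabla\Lambda(y)\quad\text{for all }y. \tag{A.1}$$

Setting $y=0$ shows that $\nu$ has mean zero. The quadratic terms of (A.1) show that its covariance matrix $H$ satisfies $H^2=H$. Since $\nu$ is supported on the range of $H$, we have $\Lambda(y)=\Lambda(Hy)$.

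Suppose that the Taylor series of $\Lambda$ at zero has a first nonzero homogeneous term $\Lambda_j$ of degree $j\ge3$. The terms of degree $j$ in (A.1) give $2(Hy)^T\nabla\Lambda_j=y^T\nabla\Lambda_j$. By Euler's identity this reads $2j\Lambda_j=j\Lambda_j$, a contradiction. Thus $\hat\mu=Hy$.

Finally, a linear estimator is admissible exactly when its matrix is symmetric with eigenvalues in $[0,1]$, at most two of them equal to one (Cohen, 1966). This gives both implications. ∎

### A.3 Bayes projections and the proof of Theorem 3.1

Priors are finitely supported throughout. For a prior $\pi$, let $r(\pi)$ be the Bayes risk and $r_P(\pi)$ the least average risk of a projection estimator. The classical minimax theorem gives $R(\Theta)=\sup_\pi r(\pi)$, over priors on $\Theta$ (Le Cam, 1986).

**Lemma A.1.** $R_P(\Theta)=\sup_\pi r_P(\pi)$.

*Proof.* With $H(y)=E(uu^T\mid y)$, the risk of $(u^Ty)u$ is

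$$\|\mu\|^2+E\{(y-2\mu)^TH(y)y\}.$$

Every measurable $H$ with $H\succeq0$ and $\operatorname{tr}H\le1$ arises in this way, by randomizing over its eigenvectors and zero. These functions form a convex, weak-* compact subset of $L^\infty$. For each $\mu$, the risk is affine and weak-* continuous on that set. The minimax theorem of Fan (1953) therefore applies. ∎

Given $\pi$, define the following functions of $y$:

$$\bar\mu=E(\mu\mid y),\qquad V=E(\|\mu-\bar\mu\|^2\mid y),\qquad w=\|\bar\mu-y/2\|,$$

$$b=\{E(\|\mu-y/2\|^2\mid y)\}^{1/2},\qquad \psi=2b(b-w).$$

Then $b^2=V+w^2$, so $\psi=V+(b-w)^2\le2V$.

**Lemma A.2.** $r_P(\pi)=r(\pi)+E\operatorname{dist}^2(\bar\mu,\mathbb S_y)$, *and* $\sqrt{r_P(\pi)}\le\sqrt{E\psi}+1$.

*Proof.* The posterior loss of a point $x$ is $V+\|x-\bar\mu\|^2$. Minimizing over $x\in\mathbb S_y$ gives the identity, in which the distance equals $|w-\|y\|/2|$. Minkowski's inequality then gives

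$$\sqrt{r_P(\pi)}\le\sqrt{E\psi}+\{E(b-\|y\|/2)^2\}^{1/2}.$$

The numbers $\|\mu-y/2\|$ and $\|y\|/2$ have sum at least $\|\mu\|$, and their squares differ by $-\mu^Tz$. They therefore differ by at most $|\mu^Tz|/\|\mu\|$, and they are equal if $\mu=0$. By the triangle inequality in the posterior $L^2$ norm,

$$E(b-\|y\|/2)^2\le E(\|\mu-y/2\|-\|y\|/2)^2\le1.\qquad∎$$

*Proof of Theorem 3.1.* Combine the two lemmas with $E\psi\le2r(\pi)\le2R(\Theta)$.

For $\Theta=\{\mu\}$ we have $R=0$ and $R_P=E(\|\mu-z\|-\|\mu+z\|)^2/4$. This tends to one as $\|\mu\|\to\infty$, by dominated convergence, so the additive constant is sharp. The factor two is sharp by Theorem 4.1(b) with $\rho=(\log2)/2$. ∎

### A.4 Proof of Theorem 3.2

Write $F=F(\Theta)$.

*The lower bound.* Let a projection estimator have maximum risk $r$ on $\Theta$. Fix $s$ and put $t=s^2+d$. If $r\ge t/2$, then $r\ge\Psi\{R(\Theta_s),t\}$ automatically. Otherwise (2.2) with $a=2r/t\in[0,1]$ gives $R(\Theta_s)\le r-r^2/t$, and the same inequality follows.

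*The upper bound.* Define

$$G(t)=\min_{0\le a\le1}\{(1-a)F+a^2t/4\}.$$

This function is concave and nondecreasing, with $0\le G(t)\le\min(F,t/4)$. If $t=s^2+d$ and $x=\Psi\{R(\Theta_s),t\}$, then $x\le\min(F,t/2)$. Therefore

$$R(\Theta_s)=x-x^2/t=\min_{0\le a\le1}\{(1-a)x+a^2t/4\}\le G(s^2+d). \tag{A.2}$$

Because $\Psi$ is convex in its first argument, a bound on expected loss is not enough. We need an estimator whose loss seldom exceeds the bound (A.2).

**Lemma A.3.** *Let $\Theta$ be bounded and star-shaped, and suppose that $R(\Theta_s)\le G(s^2+d)$ for all $s$. For $0<\epsilon\le1/2$ there is an estimator $m$ such that*

$$\sup_{\mu\in\Theta}E\big\{\|m-\mu\|^2-G(\|2\mu-y\|^2)\big\}_+\le20\epsilon F+C_\epsilon,$$

*where $C_\epsilon$ depends only on $\epsilon$.*

The proof uses three known devices: splitting a Gaussian observation by adding noise (Nemirovski, 2000), the median trick (Nemirovski and Yudin, 1983), and a blowing-up argument in the spirit of Ahlswede, Gács and Körner (1976).

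*Proof.* Boundedness gives $R(\Theta)\le F$. Let $g,g_1,g_2,\dots$ be independent standard normal vectors, and put

$$y'=y+\sqrt\epsilon\,g,\qquad y''=y-g/\sqrt\epsilon .$$

These are independent, with mean $\mu$ and variances $1+\epsilon$ and $1+1/\epsilon$. We build a list of candidates from $y'$ and choose among them with $y''$. At noise variance $c\ge1$, the minimax risk on $\Theta_s$ is $cR(\Theta_s/\sqrt c)\le cR(\Theta_s)$, because $\Theta_s$ is star-shaped.

Put $\eta=(\epsilon^2/270)^2$. For the analysis, fix $\mu\in\Theta$ and write $T=\|\mu\|^2+d$.

*Step 1: a safe candidate.* From $y'$ and further independent noise, generate three independent $\mathrm{Normal}\{\mu,3(1+\epsilon)I\}$ vectors. Apply to each an estimator with maximum risk at most $r_0=5F+1$. Let $m_0$ be a member of the closest pair of the three outputs, and let $e$ be the median of their three distances from $\mu$.

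The closest pair is at most $2e$ apart and contains one of the two best outputs, so $\|m_0-\mu\|\le3e$. Also $P(e^2>t)\le3r_0^2/t^2$. Hence, for any event $\mathcal B$ of probability at most $3\eta$,

$$E(\|m_0-\mu\|^21_{\mathcal B})\le9\int_0^\infty\min(3\eta,3r_0^2/t^2)\,dt=54\sqrt\eta\,r_0\le\epsilon^2F+1. \tag{A.3}$$

*Step 2: locating the radius.* For $j\ge0$ define $s_j\ge0$ by $T_j=s_j^2+d=(1+\epsilon)^jd$. Let $j_*$ be the least $j$ with $s_j\ge\|\mu\|$, so that $T\le T_{j_*}\le(1+\epsilon)T$. With $K=39/\eta$, put

$$J=\{j:\ K^{-1}\le T_j/(1+\|y'\|^2)\le K\}.$$

The size of $J$ is bounded in terms of $\epsilon$ alone.

The variable $\|y'\|^2$ has mean in $[T,3T/2]$ and variance at most $6T$. If $j_*\notin J$, one of two events occurs. The first is $1+\|y'\|^2>KT$, which has probability at most $2.5/K$. The second is $1+\|y'\|^2<3T/(2K)$. It requires $T>2K/3$ and $\|y'\|^2<T/2$, so by Chebyshev's inequality it has probability at most $36/K$. Thus $P(j_*\notin J)\le\eta$.

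*Step 3: an accurate candidate.* Let $f_j$ be a nonrandomized estimator for noise variance $1+2\epsilon$ whose risk on $\Theta_{s_j}$ is at most $(1+2\epsilon)R(\Theta_{s_j})+1$. Put

$$\ell=(1+2\epsilon)R(\Theta_{s_{j_*}})^{1/2},\qquad q(x)=P\{\|f_{j_*}(x+\sqrt\epsilon\,g_1)-\mu\|\le\ell+2\}.$$

Markov's inequality gives $Eq(y')\ge2\epsilon/(1+2\epsilon)\ge\epsilon$, and hence $P\{q(y')\ge\epsilon/2\}\ge\epsilon/2$. By Gaussian concentration, with probability at least $1-\eta$ the point $y'$ lies within a distance $D$ of the set $\{q\ge\epsilon/2\}$, where $D$ depends only on $\epsilon$.

The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives

$$q(x)^2\le q(x')\exp(\|x-x'\|^2/\epsilon).$$

So $q(y')\ge q_0=(\epsilon^2/4)e^{-D^2/\epsilon}$ with probability at least $1-\eta$.

Let the list consist of $m_0$ and the vectors $f_j(y'+\sqrt\epsilon\,g_i)$ for $j\in J$ and $1\le i\le\lceil q_0^{-1}\log(1/\eta)\rceil$. Its length is at most a constant $M_\epsilon$. Outside an event $\mathcal B$ of probability at most $3\eta$, it contains a point within $\ell+2$ of $\mu$.

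*Step 4: selection.* Let $m$ be the candidate nearest to $y''$. Let $\xi$ be the largest value of $|(y''-\mu)^T(c-c')|/\|c-c'\|$ over distinct candidates $c,c'$, or zero if there are none. The list is independent of $y''$, so $E\xi^2\le M_\epsilon^2(1+1/\epsilon)$. For every candidate $c$,

$$\|m-\mu\|^2-\|c-\mu\|^2\le2\xi\|m-c\|\le2\xi(\|m-\mu\|+\|c-\mu\|).$$

Thus $\|m-\mu\|\le\|c-\mu\|+2\xi$. It follows that $\|m-\mu\|\le\ell+\Delta$, where $\Delta=2+2\xi+\|m_0-\mu\|1_{\mathcal B}$. By (A.3), $E\Delta^2\le2\epsilon^2F+C_\epsilon$.

Concavity gives $R(\Theta_{s_{j_*}})\le(1+\epsilon)G(T)$. Since $(1+\epsilon)^2(1+2\epsilon)^2\le1+16\epsilon$ and $G\le F$,

$$\|m-\mu\|^2\le(1+\epsilon)\ell^2+(1+1/\epsilon)\Delta^2\le G(T)+16\epsilon F+(1+1/\epsilon)\Delta^2 .$$

The last term has expectation at most $3\epsilon F+C_\epsilon$, after enlarging $C_\epsilon$.

Finally, $T'=\|2\mu-y\|^2$ has mean $T$ and variance at most $4T$. By concavity, and because $G(T)\le\sqrt{FT}/2$,

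$$E\{G(T)-G(T')\}_+\le G(T)\,E|T'-T|/T\le\sqrt F\le\epsilon F+1/(4\epsilon).$$

Adding these bounds proves the lemma. ∎

Now fix a prior $\pi$ on $\Theta$. It is supported on some $\Theta_s$, to which Lemma A.3 applies by (A.2). Let $\zeta(y)$ be the conditional expectation, given $y$, of the positive part in that lemma. The posterior mean minimizes posterior loss, so for every $a'=a'(y)\in[0,1]$,

$$V\le E(\|m-\mu\|^2\mid y)\le(1-a')F+a'^2b^2+\zeta. \tag{A.4}$$

When $b>0$, put $a=1-w/b$, $\kappa=\sqrt\epsilon$ and $a'=(1-\kappa)a$. Then $\psi=2ab^2$ and $V=(2a-a^2)b^2$, so

$$V-a'^2b^2=(1-a')\psi-\kappa^2a\psi/2 .$$

Substituting in (A.4) and dividing by $1-a'\ge\kappa$ gives $(1-\kappa/2)\psi\le F+\zeta/\kappa$. This also holds when $b=0$. Therefore

$$E\psi\le\frac{(1+20\sqrt\epsilon)F+C_\epsilon/\sqrt\epsilon}{1-\sqrt\epsilon/2}.$$

The bound does not depend on $\pi$. Lemmas A.1 and A.2, with $\epsilon$ small in terms of $\delta$, give (3.1).

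*Proof of (3.2).* Linear shrinkage gives $R(\Theta_s)\le s^2d/(s^2+d)$, and

$$\Psi\{s^2d/(s^2+d),\,s^2+d\}=\min(s^2,d).$$

Hence $F\le d$, which suffices if $R\ge d/2$. Otherwise put $s_0^2=R/(1-R/d)<d$, so that $R=s_0^2d/(s_0^2+d)$. The terms with $s\le s_0$ in the definition of $F$ are at most $s_0^2$. By the monotonicity of $\Psi$, those with $s>s_0$ are at most $\Psi(R,s_0^2+d)=s_0^2$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.1

Note that $L\to\infty$, $k=o(L)$ and $L=o(p)$.

*Part (a).* Suppose that a random $\mu\in\mathbb R^d$ is observed with Gaussian noise of variance $c$. Let $r$ be the Bayes risk and $\mathcal I$ the mutual information. The observation has entropy power $ce^{2\mathcal I/d}$ and Fisher information $(cd-r)/c^2$ (Brown, 1971). Their product is at least $d$ by Stam's inequality (Dembo, Cover and Thomas, 1991). Thus

$$r\le cd(1-e^{-2\mathcal I/d}). \tag{A.5}$$

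Take a prior on $\Theta(X,k)$, and attach to each $\mu$ a set $S$ of $k$ columns whose span contains it. Put $\epsilon=k/L$. Observing $y$ is equivalent to observing two conditionally independent normal vectors $y_1,y_2$ with mean $\mu$ and variances $1/\epsilon$ and $1/(1-\epsilon)$. We have

$$I(\mu;y_2\mid y_1)\le L+I(\mu;y_2\mid y_1,S)\le L+(k/2)\log(1/\epsilon).$$

The first inequality holds because $S$ takes at most $e^L$ values. For the second, given $S$ only $P_Sy_2$ is informative. Its conditional entropy is at most that of $P_S(y_2-y_1)$, which is normal with variance $1/\epsilon$ times that of the noise in $P_Sy_2$.

Apply (A.5) conditionally on $y_1$, use Jensen's inequality, and take the supremum over priors. This gives

$$R\le\frac{d(1-e^{-2L/d})+k\log(1/\epsilon)}{1-\epsilon}=d(1-e^{-2L/d})+o(L).$$

The right side of (3.2) is a nondecreasing, 4-Lipschitz function of $R\in[0,d]$. Hence $F\le d\min(e^{2L/d}-1,1)+o(L)$. Since $F\le2R=O(L)$, (3.1) gives $R_P=F+o(L)$.

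*Part (b).* Here $d=n$ almost surely for large $n$, and part (a) gives the upper bounds. For the lower bounds we use the sectioned prior of sparse superposition codes (Joseph and Barron, 2012). We show that its posterior mean is nearly linear. Related phenomena are known for random codes (Merhav, Guo and Shamai, 2010) and for binary sparse regression (Reeves, Xu and Zadik, 2019).

Form $k$ disjoint groups of $B=\lfloor p/k\rfloor$ columns, and select one column uniformly from each group. Let $\mu$ be $\sqrt{v/k}$ times the sum of the selected columns, where $0<v<e^{2\rho}-1$. For large $n$,

$$k\log B\ge(n/2)\log(1+v).$$

Let $\mathcal I(v)=I(\mu;y\mid X)$. Since $y$ is marginally $\mathrm{Normal}\{0,(1+v)I\}$, we have $\mathcal I(v)\le(n/2)\log(1+v)$.

For a set $A$ of groups, let $\mu_A$ be their contribution to $\mu$, and put $c_A=1+v(1-|A|/k)$. Write $\phi_c$ for the $\mathrm{Normal}(0,cI_n)$ density. The density $f(y\mid X)$ is an average over $B^k$ selections. At most a fraction $B^{-|A|}$ of them agree with the true selection exactly on $A$. Condition on the true selection, its columns and the noise, and average over the other columns. Jensen's inequality gives

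$$E\log f(y\mid X)\le E\log\sum_AB^{-|A|}\phi_{c_A}(y-\mu_A).$$

By concavity of the logarithm,

$$|A|\log B+(n/2)\log c_A\ge(n/2)\log(1+v).$$

Each $Q_A=\|y-\mu_A\|^2/c_A$ is $\chi^2_n$, so $Ee^{t(n-Q_A)}\le e^{nt^2}$ for $t\ge0$. It follows that $E\max_A(n-Q_A)\le2\sqrt{nk\log2}$. Bound the sum by $2^k$ times its largest term, and use $\mathcal I(v)=-E\log f(y\mid X)-(n/2)\log(2\pi e)$. We obtain

$$\mathcal I(v)\ge(n/2)\log(1+v)-k\log2-\sqrt{nk\log2}.$$

Thus $\mathcal I(v)/n\to\frac12\log(1+v)$ on $(0,e^{2\rho}-1)$.

The function $\mathcal I$ is concave, with $2v\mathcal I'(v)=E\|\mu-\bar\mu\|^2$ for $\bar\mu=E(\mu\mid y,X)$ (Guo, Shamai and Verdú, 2005). Derivatives of concave functions converge wherever the limit is differentiable, so

$$E\|\mu-\bar\mu\|^2/n\to\gamma=v/(1+v).$$

The estimator $\gamma y$ has average risk exactly $n\gamma$. Hence $E\|\bar\mu-\gamma y\|^2=o(n)$. The distance from $\gamma y$ to $\mathbb S_y$ is $\min(\gamma,1-\gamma)\|y\|$. By Lemma A.2, the Bayes risk among projection estimators, averaged over $X$ and divided by $n$, tends to

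$$\gamma+\min(\gamma,1-\gamma)^2(1+v)=\min(v,1).$$

For each $X$, the two Bayes risks are lower bounds for $R$ and $R_P$. As $v\uparrow e^{2\rho}-1$, their limiting means approach the deterministic upper bounds of part (a). Markov's inequality, applied to the nonnegative differences, gives convergence in probability. ∎

*Proof of Corollary 4.1.* The function $d(e^{2L/d}-1)$ decreases in $d$ and equals $d$ at $d=2L/\log2$. Since $d\le n$, part (a) gives the upper bound.

For the lower bound put $n_0=\min(n,\lfloor2L/\log2\rfloor)$, and pass to a subsequence on which $n_0/L$ converges. If the limit is zero there is nothing to prove. Otherwise $L/n_0\to\rho\ge(\log2)/2$, and part (b) supplies $n_0\times p$ designs with $R_P=n_0+o(L)$. Append $n-n_0$ zero rows. ∎

### A.6 Proof of Theorem 4.2

Let $S_0$ be the support of $\beta$. Fix $A\subset S_0$ and a set $D$ disjoint from $S_0$, with $|A|+|D|\le k$. Add the columns of $D$ to $A$ one at a time. Each multiplies the residual sum of squares by an independent $\mathrm{Beta}\{(\nu-1)/2,1/2\}$ variable, where $n-k<\nu\le n$.

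For $t=n/(2+\epsilon)$, the moments of order $-t$ of these variables converge uniformly to $\{(2+\epsilon)/\epsilon\}^{1/2}$. They are therefore eventually bounded by a constant $C$. By Markov's inequality and a union bound, all such pairs $(A,D)$ satisfy

$$n\log\frac{\mathrm{RSS}(A)}{\mathrm{RSS}(A\cup D)}\le(2+\epsilon)\{|D|\log(p/k)+\sqrt{nk}\}, \tag{A.6}$$

except with probability at most $2^k(1+Ck/p)^pe^{-\sqrt{nk}}$, which tends to zero.

Take $A=\hat S\cap S_0$ and $D=\hat S\setminus S_0$. Since the criterion at $\hat S$ is no larger than at $A$, the left side of (A.6) is at least $(2+2\epsilon)|D|\log(p/k)$. Thus $|D|\log(p/k)=o_P(n)$, and $\mathrm{RSS}(A)/\mathrm{RSS}(\hat S)\to1$ in probability.

Comparing $\hat S$ with $S_0$ gives $\mathrm{RSS}(\hat S)\le\{e^{2(1+\epsilon)\rho}+o(1)\}\mathrm{RSS}(S_0)$, and $\mathrm{RSS}(S_0)=n+o_P(n)$. Because $A$ is contained in both $\hat S$ and $S_0$,

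$$\|P_{\hat S}y-X\beta\|\le\{\mathrm{RSS}(A)-\mathrm{RSS}(\hat S)\}^{1/2}+\{\mathrm{RSS}(A)-\mathrm{RSS}(S_0)\}^{1/2}+\|P_{S_0}z\|.$$

The first and third terms are $o_P(\sqrt n)$. The square of the second is at most $n\{e^{2(1+\epsilon)\rho}-1\}+o_P(n)$. ∎

## References

Ahlswede, R., Gács, P. and Körner, J. (1976) Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, **34**, 157–177.

Bellec, P. C. (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Belloni, A. and Chernozhukov, V. (2013) Least squares after model selection in high-dimensional sparse models. *Bernoulli*, **19**, 521–547.

Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Blau, Y. and Michaeli, T. (2018) The perception-distortion tradeoff. *Proc. CVPR*, 6228–6237.

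Brown, L. D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

Chen, J. and Chen, Z. (2008) Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, **95**, 759–771.

Cohen, A. (1966) All admissible linear estimates of the mean vector. *Ann. Math. Statist.*, **37**, 458–463.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991) Information theoretic inequalities. *IEEE Trans. Inform. Theory*, **37**, 1501–1518.

Donoho, D. L. and Johnstone, I. M. (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Fan, K. (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA*, **39**, 42–47.

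Guo, D., Shamai, S. and Verdú, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

Joseph, A. and Barron, A. R. (2012) Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inform. Theory*, **58**, 2541–2557.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory*. Springer.

Merhav, N., Guo, D. and Shamai, S. (2010) Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inform. Theory*, **56**, 1400–1416.

Nemirovski, A. (2000) Topics in non-parametric statistics. *Lecture Notes in Math.*, **1738**. Springer.

Nemirovski, A. and Yudin, D. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Peng, J. and Yang, Y. (2022) On improvability of model selection by model averaging. *J. Econometrics*, **229**, 246–262.

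Qi, X., Luo, R., Carroll, R. J. and Zhao, H. (2014) Sparse regression by projection and sparse discriminant analysis. *J. Comput. Graph. Statist.*, DOI 10.1080/10618600.2014.907094.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011) Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, **57**, 6976–6994.

Reeves, G., Xu, J. and Zadik, I. (2019) The all-or-nothing phenomenon in sparse linear regression. *Proc. Conference on Learning Theory*.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972) Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.*, **43**, 1481–1490.

Su, W. and Candès, E. (2016) SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, **44**, 1038–1068.

Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. *J. R. Statist. Soc. B*, **58**, 267–288.

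Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, **11**, 752–799.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B*, **67**, 301–320.
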